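\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\FWER}{\mathrm{FWER}}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}

\title{Sign-flip multiple testing when fitting exponentially many generalized linear models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Studies in genomics and neuroimaging often fit one generalized linear model per response, with far more responses than subjects. The sign-flip max-$T$ method was designed for this situation, but its familywise error rate is known to be controlled only when the number of responses stays fixed. We give finite-sample bounds for $n$ units, $m$ arbitrarily dependent responses, $k$ nuisance covariates and misspecified variances. For bounded responses and regular designs, the method keeps its asymptotic level uniformly if and only if $(k+\log m)^2\log(2m)=o(n)$. Past this boundary its error rate can tend to one in a correctly specified logistic model. Adding a margin to the critical value restores control whenever $k\{k+\log(mn)\}=o(n)$, and so for $m=e^{o(n)}$ when $k$ is fixed. The margin needed is $(k+\log m)/\sqrt n$ up to logarithmic factors in $n$, and no margin of smaller order suffices.
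\end{abstract}

\section{Introduction}

A transcriptomic or neuroimaging study may record tens of thousands of responses on a modest number of subjects. Each response gets its own generalized linear model (GLM), and one coefficient is tested in each. \citet{ds24} proposed to control the familywise error rate (FWER) by applying the max-$T$ method of \citet{wy} to sign-flipped scores \citep{hgf,ds22}. The procedure adapts to the dependence between responses and tolerates misspecified variances. Their main theorem says that the FWER is asymptotically at most $\alpha$ as the sample size $n$ grows. \citet{af} extend the approach to clustered data.

That theorem fixes the number $m$ of responses and the number $k$ of nuisance covariates, which hides two difficulties. First, a maximum over many responses depends on the far tails of the scores, and there the observed score is skewed while the flipped scores are symmetric. Second, estimating the nuisance parameters biases the observed score, and flipping erases this bias. Both effects are small for one response, but the maximum of $m$ scores may itself fluctuate by only $1/\sqrt{\log m}$.

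More is known for a vector of sample means. \citet{cckk22} bounded the error of sign-flip calibration by a multiple of $\{\log^5(mn)/n\}^{1/4}$. After \citet{gz} and \citet{lm}, the optimal Gaussian approximation rate for bounded vectors with arbitrary covariance, $\log^{3/2}(em)/\sqrt n$, was obtained by \citet{cckk26} and \citet{hc}. Resampling results for means in the range $\log m=o(n^{1/3})$ appear in \citet{zin} and \citet{edge}. Multiplier methods for many estimating equations are treated by \citet{bccw}, under sufficient growth conditions. For normal calibration, the skewness barrier $\log m\asymp n^{1/3}$ \citep{fhy} and the nuisance barrier $k\asymp n^{1/2}$ \citep{portnoy} are classical.

Enlarging a resampled critical value is also an existing idea. \citet{abr} use additive corrections for Gaussian or symmetric data. \citet{deng} inflates a bootstrap quantile by a small fraction and, under suitable conditions, reaches $\log m=o(n)$. That result concerns sample means and bootstrap schemes that match third moments, which sign flips do not.

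Here we prove three results about the method of \citet{ds24}, with estimated weights and arbitrary dependence between responses. For bounded responses and a fixed number of flips they read as follows. First, the FWER exceeds $\alpha$ by at most a multiple of $\Delta^*\sqrt{\log(2m)}$, where
\[
\Delta^*\asymp n^{-1/2}\Big\{k+\log(mn)\log\Big(e+\frac{n}{\log(mn)}\Big)\Big\}.
\]
Second, the asymptotic level is kept uniformly if and only if
\begin{equation}\label{eq:boundary}
(k+\log m)^2\log(2m)=o(n).
\end{equation}
Third, adding a multiple of $\Delta^*$ to the critical value gives $\FWER\le\alpha+O(1/n)$ whenever $k\{k+\log(mn)\}$ is below a small multiple of $n$. Margins of smaller order than $(k+\log m)/\sqrt n$ fail. The upper bounds also cover unbounded responses with exponential tails, such as counts, at the price of a factor $\log n$.

Sufficiency of \eqref{eq:boundary} uses the optimal central limit theorem just cited. The margin result cannot be obtained in that way, since it extends far into the range where Gaussian approximation over rectangles is false. It rests on a direct comparison of the flipped scores with a matrix whose rows are exactly exchangeable.

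Section \ref{sec:uni} linearizes the flipped scores of one model. Section \ref{sec:multi} proves the comparison and the FWER bounds. Section \ref{sec:ex} gives the lower bounds, and Section \ref{sec:concl} concludes.

\section{One dependent variable}\label{sec:uni}

Let $Y_1,\dots,Y_n$, $n\ge3$, be independent with means $\mu_i=h(\eta_i)$, where $h$ is the inverse link and $\eta=X\beta+Z\gamma$. The column $X$ and the matrix $Z$ are fixed, and we test $H_0:\beta=\beta_0$. The model is fitted with a working variance function $v$, which need not describe the true variances. Put $u=h'/(v\circ h)$ and
\[
V=\diag\{v(\mu_i)\},\quad W=\diag\{h'(\eta_i)u(\eta_i)\},\quad P=W^{1/2}Z(Z^TWZ)^{-1}Z^TW^{1/2}.
\]
Write $z_i^T$ for the rows of $Z$. The estimate $\hat\gamma$ solves $\sum_i z_iu(\eta_i)(Y_i-\mu_i)=0$ with $\beta=\beta_0$. There is at most one solution if the working log-likelihood is strictly concave, as it is for canonical links. Otherwise we assume that a solution minimizing $\|Z(\hat\gamma-\gamma)\|$ is used. Hats denote evaluation at $(\beta_0,\hat\gamma)$.

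Let $g_1=(1,\dots,1)$, let $g_2,\dots,g_w$ be uniform on $\{-1,1\}^n$, independent of each other and of the data, and let $G_j=\diag(g_j)$. The effective score of \citet{hgf} and the standardized score of \citet{ds22} are
\[
S^{*j}=n^{-1/2}X^T\hat W^{1/2}(I-\hat P)\hat V^{-1/2}G_j(Y-\hat\mu),\qquad S^j=S^{*j}/\hat\tau_j,
\]
where $\hat\tau_j=n^{-1/2}\|(I-\hat P)G_j(I-\hat P)\hat W^{1/2}X\|$. A statistic that is undefined is set to zero.

We make the following assumptions under $H_0$, for an integer $k\ge1$ and a constant $K$.
\begin{itemize}
\item[(A1)] All $\eta_i$ lie in a fixed compact interval $\mathcal J$. On a neighbourhood of $\mathcal J$, the functions $h$ and $u$ are twice continuously differentiable, with $h'>0$ and $u>0$.
\item[(A2)] $Z$ has full column rank and at most $k$ columns, possibly none. The diagonal entries of $Z(Z^TZ)^{-1}Z^T$ are at most $Kk/n$.
\item[(A3)] The vector $r=X-Z(Z^TWZ)^{-1}Z^TWX$ satisfies $\max_i|r_i|\le K$ and $\sum_ir_i^2\Var(Y_i)\ge n/K$.
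\item[(A4)] $\E\exp(|Y_i-\mu_i|/K)\le2$ for all $i$.
\end{itemize}
We call the responses \emph{bounded} if also $|Y_i-\mu_i|\le K$. Set $B=1$ in that case and $B=\log n$ otherwise. With $m\ge1$ the number of responses to be considered later, put
\[
L=\log(mnw),\qquad \Lambda=\log(e+n/L).
\]
The positive constants $C$ and $c_*$ depend only on $K,\mathcal J,h,v$, and $C$ may change between occurrences.

The following lemma quantifies the asymptotic equivalence used by \citet{hgf}.

\begin{lemma}\label{lem:lin}
Assume $H_0$, (A1)--(A4) and $k(k+L)\le c_*n$. There are centred variables $\xi_i$, each a function of $Y_i$ alone, with $|\xi_i|\le CB/\sqrt n$ and $C^{-1}\le\sum_i\Var(\xi_i)\le C$, such that
\[
\max_{j\le w}\Big|S^j-\sum_ig_{ji}\xi_i\Big|\le C\,\frac{k+L}{\sqrt n}
\]
with probability at least $1-C/(mn)$. The same statement holds for $S^{*j}$.
\end{lemma}

\begin{proof}
It suffices to treat one flip $g=g_j$, $G=G_j$, with exceptional probability $Ce^{-L}$. Reparametrize so that $Z^TZ=nI$; then $\|z_i\|^2\le Kk$. Let $e_i=Y_i-\mu_i$, $u_i=u(\eta_i)$, $u_i'=u'(\eta_i)$ and $\varrho=\{(k+L)/n\}^{1/2}$, so that $k\varrho^2\le c_*$.

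For independent centred $\epsilon_i$ with sub-exponential norms at most $C$, Bernstein's inequality gives $|\sum a_i\epsilon_i|\le C(\|a\|\sqrt x+\|a\|_\infty x)$ with probability at least $1-2e^{-x}$. Take $x=3k+L$ and $a_i=1$, $z_i^T\theta$ or $(z_i^T\theta)^2$, with $\theta$ in a $1/4$-net of the unit sphere of size at most $9^k$ \citep[Sections 2.8, 4.2 and 4.4]{ver}. Outside an event of probability $Ce^{-L}$,
\begin{equation}\label{eq:conc}
\Big|\sum\epsilon_i\Big|+\Big\|\sum\epsilon_iz_i\Big\|\le Cn\varrho,\qquad \Big\|\sum\epsilon_iz_iz_i^T\Big\|\le Cn\sqrt k\,\varrho .
\end{equation}
We use this with $\epsilon_i$ equal to $u_ie_i$, $u_i'e_i$, $|e_i|-\E|e_i|$, $g_iu_ie_i$, $g_ir_iu_ie_i$ and $g_ir_iu_i'e_i$. In particular $\|\sum(1+|e_i|)z_iz_i^T\|\le Cn$. We also have
\begin{equation}\label{eq:orth}
\|Z^TGWr\|\le Cn\varrho .
\end{equation}
For a random flip this is \eqref{eq:conc} with $\epsilon_i=g_iW_{ii}r_i$, and for the identity the left side is zero.

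Let $U(d)$ be the nuisance score at $\gamma+d$, and let $t_i=z_i^Td$. While $\max|t_i|$ is small, Taylor's formula and (A1) give, for a constant $c_1>0$,
\begin{align*}
d^TU(d)&=\sum t_i\,u(\eta_i+t_i)\{e_i-h(\eta_i+t_i)+h(\eta_i)\}\\
&\le Cn\varrho\|d\|+Cn(\sqrt k\,\varrho+\max|t_i|)\|d\|^2-c_1n\|d\|^2 .
\end{align*}
On the sphere $\|d\|=C_0\varrho$ we have $\max|t_i|\le C_0\sqrt{Kc_*}$. Choosing $C_0$ large and then $c_*$ small makes $d^TU(d)$ negative there. By Brouwer's theorem $U$ has a zero inside the sphere. From now on $d=\hat\gamma-\gamma$, so that $\|d\|\le C\varrho$.

Since $Z^TWr=0$, we have $\hat r=r-Zb$ with $b=(Z^T\hat WZ)^{-1}Z^T(\hat W-W)r$. As $|\hat W_{ii}-W_{ii}|\le C|t_i|$, it follows that $\|b\|\le C\varrho$, and the numbers $s_i=z_i^Tb$ are bounded. Now $\sqrt n\,S^{*j}=\sum g_i\hat\nu_i$, where
\begin{align*}
\hat\nu_i&=\hat r_i\,u(\hat\eta_i)(Y_i-\hat\mu_i)\\
&=r_iu_ie_i+t_ir_i(u_i'e_i-W_{ii})-s_iu_ie_i+O\{(1+|e_i|)(t_i^2+s_i^2)\}.
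\end{align*}
By \eqref{eq:conc} and \eqref{eq:orth}, $|\sum g_i(\hat\nu_i-r_iu_ie_i)|\le Cn\varrho^2$.

Let $\tau^2=r^TWr/n$, which is bounded away from $0$ and $\infty$ by (A1), (A3) and (A4). Both $\|\hat W^{1/2}\hat r-W^{1/2}r\|$ and $\|\hat W\hat r-Wr\|$ are at most $C\sqrt n\varrho$. By \eqref{eq:orth},
\[
\|\hat PG\hat W^{1/2}\hat r\|\le Cn^{-1/2}\|Z^TG\hat W\hat r\|\le C\sqrt n\varrho .
\]
Hence $|\hat\tau_j-\tau|\le C\varrho$. Since $|\sum g_ir_iu_ie_i|\le Cn\varrho$, the statistic $S^j$ is within $C\sqrt n\varrho^2$ of $\sum g_ir_iu_ie_i/(\tau\sqrt n)$. For $S^{*j}$ replace $\tau$ by $1$.

It remains to truncate. Let $\bar e_i=e_i1\{|e_i|>2K\log n\}$, which is zero for bounded responses. By (A4), $\E\exp\{|\bar e_i|/(2K)\}\le1+2/n$. Thus $\E|\bar e_i|+\E\bar e_i^2\le C/n$, and $\sum|\bar e_i|\le2KL$ with probability at least $1-e^{2-L}$. The condition $k(k+L)\le c_*n$ forces $n$ to be large. So $\xi_i=r_iu_i(e_i-\bar e_i+\E\bar e_i)/(\tau\sqrt n)$ has all the stated properties.
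\end{proof}

\section{Multiple dependent variables}\label{sec:multi}

Now let there be $m$ responses, with hypotheses $H_l:\beta^l=\beta_0^l$. The vectors $(Y_i^1,\dots,Y_i^m)$ are independent over $i$, and the dependence within each vector is arbitrary. Let $\N$ be the set of true hypotheses, which we may take to be nonempty. We assume (A1)--(A4) for every $l\in\N$, with common constants, and nothing about the other responses.

Let $M$ be the $w\times m$ matrix of standardized scores, or of effective scores, computed with the same flips in every column. Let $R=\lfloor\alpha w\rfloor$ with $0<\alpha<1$. Write $T_j=\max_l|M_{jl}|$, with sorted values $T_{(1)}\le\dots\le T_{(w)}$. The \emph{single-step max-$T$ method with margin $\Delta\ge0$} rejects $H_l$ if
\[
|M_{1l}|>T_{(w-R)}+\Delta .
\]
The \emph{sequential} method deletes the rejected columns and repeats this until nothing more is rejected. Neither rejects anything if $R=0$, so we assume $R\ge1$. For $\Delta=0$ these are the two methods of \citet{ds24}, whose Theorem 5 states that $\limsup\FWER\le\alpha$ for fixed $m$, $k$ and $w$.

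For any matrix with $w$ rows and absolute row maxima $T_j$, define
\[
\gap=T_1-\text{the $R$-th largest of }T_2,\dots,T_w .
\]
This function is positively homogeneous and $2$-Lipschitz in the maximum norm. For $\Delta\ge0$, the event $\gap>\Delta$ is the same as $T_1>T_{(w-R)}+\Delta$. At the first step in which a true hypothesis is rejected, all columns in $\N$ are still present. Hence, for both methods,
\begin{equation}\label{eq:reduce}
\FWER\le\PP\{\gap(M_\N)>\Delta\},
\end{equation}
where $M_\N$ consists of the columns in $\N$. Equality holds if all hypotheses are true.

To bound the right side we need an elementary inequality. Integrals without limits are over $[0,1]$.

\begin{lemma}\label{lem:calc}
Let $q>0$ be twice continuously differentiable and log-concave on $[0,1]$, with $|q'|\le q/20$. Let $\chi(\lambda)=a+b(1-\lambda^2)$ with $a,b\ge0$. Then
\[
\int\chi|q''|\le1152\,\chi(0)\,\frac{\{\int(\lambda-\frac12)q(\lambda)\,d\lambda\}^2}{\int q}-2\int\chi q''.
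\]
\end{lemma}

\begin{proof}
Put $\bar q=\int q$, $I=\int\chi|q''|$ and $\bar d=6\int\lambda(1-\lambda)q'=12\int(\lambda-\frac12)q$. We have $e^{-1/20}\le q/\bar q\le e^{1/20}$, so $|q'|$ and $|\bar d|$ are at most $e^{1/20}\bar q/20$. Writing $q'^2=\bar d^2+(q'+\bar d)(q'-\bar d)$ gives
\[
q'^2/q\le2\bar d^2/\bar q+|q'-\bar d|/8 .
\]
Since $6\int_x^1\lambda(1-\lambda)\,d\lambda\le1-x^2$, comparison with $q'(0)$ shows that
\[
|q'(\lambda)-\bar d|\le\int_0^\lambda|q''|+\int(1-x^2)|q''(x)|\,dx .
\]
The function $\chi$ is nonincreasing and $\chi(0)(1-x^2)\le\chi(x)$, so $\chi|q'-\bar d|\le2I$ everywhere. Log-concavity gives $|q''|\le2q'^2/q-q''$. Multiplying by $\chi$ and integrating yields $I\le4\chi(0)\bar d^2/\bar q+I/2-\int\chi q''$, which is the claim.
\end{proof}

The next lemma is the central step. It takes the place of the limit argument in Lemma 3 of \citet{ds24}, and it restricts neither the dimension nor the covariance.

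Several ingredients of its proof have precedents. Random replacement of summands is used by \citet{dz} and \citet{cckk22}, and logit smoothing by \citet{gz} and \citet{cckk26}. Log-concavity of boundary weights is exploited by \citet{lm} and \citet{hc}. The latter also use the entropy of these weights and trade their curvature for a radial derivative. What is specific here is a decomposition of a rank event into log-concave pieces whose radial derivatives are controlled by entropy pointwise. The whole interpolation error can then be absorbed by moving the margin.

\begin{lemma}\label{lem:sym}
Let $\xi_1,\dots,\xi_n$ be independent centred vectors in $\mathbb R^p$, $p\le m$, independent of the flips, with $\|\xi_i\|_\infty\le\delta$. Let $\zeta_i$ be further independent variables, uniform on $[-1,1]$, and put
\[
M^0_{jl}=\sum_ig_{ji}\xi_{il},\qquad \tilde M_{jl}=\sqrt3\sum_i\zeta_ig_{ji}\xi_{il}.
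\]
There is an absolute constant $C$ such that, if $\Delta\ge C\delta RL\Lambda$ and $|s|\le\Delta$, then
\[
\PP\{\gap(\tilde M)>s+\Delta\}-\frac Cn\le\PP\{\gap(M^0)>s\}\le\PP\{\gap(\tilde M)>s-\Delta\}+\frac Cn .
\]
\end{lemma}

\begin{proof}
By homogeneity we may assume $\delta=c_0/(R\Lambda)$, where the absolute constant $c_0\le1/140$ is fixed in Step 4. We prove the claim for $\Delta\ge8L$. The constants $C$ below are absolute and do not depend on $c_0$.

Append to each matrix its negative, so that $\gap$ can be computed from row maxima without absolute values. This convention holds throughout the proof. Then $M^0=\sum y_i$, where the $w\times2p$ arrays $y_i$ are independent and centred, with entries bounded by $\delta$. Let $J$ have ones in the first row and zeros elsewhere, so that $\gap(x-sJ)=\gap(x)-s$.

\emph{Step 1: smoothing.} Let $\Gamma$ be an array of independent standard Gumbel variables and $f(x)=\PP\{\gap(x+\Gamma)>0\}$. Since $\PP(|\Gamma_{jl}|>L)\le2e^{-L}$,
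\begin{equation}\label{eq:smooth}
1\{\gap(x)>2L\}-4/n\le f(x)\le1\{\gap(x)>-2L\}+4/n .
\end{equation}
The maximum of row $j$ of $x+\Gamma$ is $-\log E_j$, where the $E_j$ are independent exponential times with rates $A_j=\sum_le^{x_{jl}}$. So $f(x)$ is the probability that $E_1$ is among the $R$ earliest times, as in the ranking model of \citet{plackett}.

Fix $j\ne1$, and let $\mathcal E_j$ be the event that exactly $R-1$ of the times other than $E_j$ precede $E_1$. Then $f$ equals $\E(e^{-A_jE_1};\mathcal E_j)$ plus a term free of $A_j$. Therefore
\[
-\frac{\partial f}{\partial\log A_j}=A_j\,\E(E_1;\mathcal E_j,E_j>E_1)=\sum_{j_1,\dots,j_{R-1}}\ \sum_{b=1}^R\frac{A_j}{\bar A_b}\prod_{a=1}^R\frac{A_{j_a}}{\bar A_a}.
\]
Here $j_1,\dots,j_{R-1}$ are distinct and differ from $1$ and $j$, the last index is $j_R=1$, and $\bar A_a$ is the total rate of the rows other than $j_1,\dots,j_{a-1}$. Indeed, the product is the probability that the first $R$ times occur in this order, and given the order $E_1$ has mean $\sum_b1/\bar A_b$.

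Multiplying all rates by a constant leaves $f$ unchanged. Hence $\nabla f$ is the sum over $j\ne1$ of the last display times $\nabla\log A_1-\nabla\log A_j$. Expanding the $R+1$ numerators into their terms $e^{x_{jl}}$ gives
\begin{equation}\label{eq:grad}
\nabla f=\sum_{c=1}^Nq_c\,d_c,\qquad N\le R(2mw)^{R+1}.
\end{equation}
Each $d_c$ is a constant array with one entry $1$ in the first row, one entry $-1$ in another row, and zeros elsewhere. Each $q_c$ is a product of $R+1$ factors of the form $e^{x_\iota}/\sum_{\iota'\in\mathcal S}e^{x_{\iota'}}$, where $\mathcal S$ is a set of positions containing $\iota$. Thus $0<q_c\le1$, the function $q_c$ is log-concave, and
\begin{equation}\label{eq:props}
\|\nabla\log q_c\|_1\le4R,\qquad \langle x,\nabla\log q_c(x)\rangle\ge\log q_c(x).
\end{equation}
The last inequality holds factor by factor, because a weighted average of the $x_{\iota'}$ is at most $\log\sum e^{x_{\iota'}}$.

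\emph{Step 2: a path from $M^0$ to $\tilde M$.} Let $U_i$ be independent and uniform on $[0,1]$. Give each unit independently the type $0$, $+$ or $-$, with probabilities $p_0,p_+,p_-$, and let $\zeta_i$ now denote $1$, $U_i$ or $-U_i$ accordingly. The path has two legs, each indexed by $t\in[0,\frac12]$:
\[
(p_+,p_-)=(t,0)\quad\text{on the first},\qquad(p_+,p_-)=(\tfrac12,t)\quad\text{on the second}.
\]
Define $\sigma\in[1,\sqrt3]$ by $\sigma^{-2}=\E\zeta_i^2=1-\frac23(p_++p_-)$. The array $\Xi=\sigma\sum\zeta_iy_i$ starts at $M^0$ and ends with the law of $\tilde M$. Put
\[
\Psi(t,s)=\E f(\Xi-sJ),\qquad \rho=\sum_c\E q_c(\Xi-sJ).
\]
By \eqref{eq:grad}, $\partial_s\Psi=-\rho$.

Let $\Xi_i(\lambda)$ be $\Xi-sJ$ with $\zeta_i$ replaced by $\lambda$. Let $\mathcal F$ be generated by the $y_i$ and the types, and define
\[
\varphi_i(\lambda)=\E f(\Xi_i(\lambda)),\qquad q_{ci}(\lambda)=\E\{q_c(\Xi_i(\lambda))\mid\mathcal F\}.
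\]
The function $q_{ci}$ does not depend on the type of unit $i$. It is log-concave, since marginals of log-concave functions are log-concave \citep{prekopa}. By \eqref{eq:props}, $|q_{ci}'|\le4\sqrt3R\delta q_{ci}\le q_{ci}/20$. Since $y_i$ is centred and independent of $\Xi_i(0)$, we have $\varphi_i'(0)=0$ and $\E q_{ci}'(0)=0$.

On both legs $d\log\sigma/dt=\sigma^2/3$. Differentiating the type probabilities and $\sigma$ gives
\begin{equation}\label{eq:dt}
\partial_t\Psi=\sum_i\Big\{\E\varphi_i(\pm U_i)-\varphi_i(1)+\frac{\sigma^2}3\E\zeta_i\varphi_i'(\zeta_i)\Big\},
\end{equation}
with the plus sign on the first leg and the minus sign on the second. By \eqref{eq:grad} and \eqref{eq:props}, $|\varphi_i'|\le4e^{1/10}\delta\rho$ on $[-1,1]$. This yields the crude bound
\begin{equation}\label{eq:crude}
|\partial_t\Psi|\le Cn\delta\rho .
\end{equation}

For a finer bound, note that the expression in braces vanishes when $\varphi_i$ is replaced by $1$ or $\lambda^2$. As $\varphi_i'(0)=0$, we may replace $\varphi_i$ by the remainder of its second-order Taylor expansion at zero. On $\pm[0,1]$ this remainder and its derivative are at most $\int(1-\lambda)|\varphi_i'''(\pm\lambda)|\,d\lambda$ in absolute value. Moreover $|\varphi_i'''|\le4\delta\sum_c\E|q_{ci}''|$. Define
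\[
\chi_+(\lambda)=p_0+\tfrac12p_+(1-\lambda^2),\qquad\chi_-(\lambda)=\tfrac12p_-(1-\lambda^2),
\]
\[
\Theta=\sum_{i,c,\pm}\E\int\chi_\pm(\lambda)\,|q_{ci}''(\pm\lambda)|\,d\lambda .
\]
We have $\chi_+\ge(1-\lambda)/4$ and $\chi_-\ge p_-(1-\lambda)/2$, and negative arguments occur in \eqref{eq:dt} only on the second leg. So on both legs
\begin{equation}\label{eq:fine}
|\partial_t\Psi|\le C\delta\,p_+\Theta/t .
\end{equation}

\emph{Step 3: bounding $\Theta$.} Let $Q_c=\E\{q_c(\Xi-sJ)\mid\mathcal F\}$ and $H=\rho\log(N/\rho)$. By Jensen's inequality, both $\sum_c\E Q_c\log(1/Q_c)$ and $\sum_c\E q_c\log(1/q_c)$ are at most $H$, where $q_c$ is evaluated at $\Xi-sJ$. Apply Lemma \ref{lem:calc} to each function $q_{ci}(\pm\lambda)$ with weight $\chi_\pm$. We sum the two resulting terms separately.

Write $F_{ci}^\pm$ for the fraction in the first term. Given $\mathcal F$, the function $q_c(\Xi-sJ)/Q_c$ is a probability density for $(U_1,\dots,U_n)$ on the unit cube, bounded by $1/Q_c$. Let $a_{ci}$ be the mean of $U_i-\frac12$ under this density. Jensen's inequality and Hoeffding's lemma give
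\[
\exp\langle\theta,a_c\rangle\le Q_c^{-1}\exp(\|\theta\|^2/8),\qquad\theta\in\mathbb R^n .
\]
With $\theta=4a_c$ this becomes $2\sum_ia_{ci}^2\le\log(1/Q_c)$. When unit $i$ has type $\pm$, we have $F_{ci}^\pm=Q_ca_{ci}^2$. Since $F_{ci}^\pm$ is independent of that type,
\[
\sum_{i,c,\pm}p_\pm\E F_{ci}^\pm\le\sum_c\E\Big(Q_c\sum_ia_{ci}^2\Big)\le H/2 .
\]
As $\chi_\pm(0)\le p_\pm/p_+$, the first terms contribute at most $CH/p_+$.

For the second terms, the weights were chosen so that
\[
\sum_\pm\int\chi_\pm(\lambda)q''(\pm\lambda)\,d\lambda=\E[\zeta_i\{q'(\zeta_i)-q'(0)\}]
\]
for every fixed smooth $q$. Using $\E q_{ci}'(0)=0$ and then \eqref{eq:props},
\[
-\sum_{i,c,\pm}\E\int\chi_\pm(\lambda)q_{ci}''(\pm\lambda)\,d\lambda=-\sum_c\E\langle\Xi,\nabla q_c(\Xi-sJ)\rangle\le H+4R|s|\rho .
\]
Thus $p_+\Theta\le C(H+R|s|\rho)$, and \eqref{eq:fine} gives
\begin{equation}\label{eq:fine2}
|\partial_t\Psi|\le C\delta t^{-1}\{\log(N/\rho)+R|s|\}\rho .
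\end{equation}

\emph{Step 4: moving the margin.} Let $|s|\le2\Delta$. If $\rho\ge n^{-2}$, the braces in \eqref{eq:fine2} are at most $CR\Delta$. If $\rho<n^{-2}$, the bound \eqref{eq:crude} is at most $C/n$. Also $n\le R\Delta n/L$. Together these give, for an absolute constant $C_1$,
\[
|\partial_t\Psi|\le\vartheta(t)\rho+C/n,\qquad\vartheta(t)=C_1\delta R\Delta\min(n/L,1/t).
\]
The integral of $\vartheta$ over both legs is at most $4C_1\delta R\Delta\Lambda=4C_1c_0\Delta$. Choose $c_0$ so that this is at most $\Delta/2$.

Recall that $\partial_s\Psi=-\rho$. Along a curve with $ds/dt=-\vartheta$, the total derivative of $\Psi$ is therefore at least $-C/n$. Along one with $ds/dt=\vartheta$, it is at most $C/n$. Since $\Psi$ decreases in $s$, we obtain for $|s_0|\le3\Delta/2$
\[
\E f\big(\tilde M-(s_0+\tfrac\Delta2)J\big)-\frac Cn\le\E f(M^0-s_0J)\le\E f\big(\tilde M-(s_0-\tfrac\Delta2)J\big)+\frac Cn .
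\]
Take $s_0=s+2L$ in the left inequality and $s_0=s-2L$ in the right one. The lemma follows from \eqref{eq:smooth}, because $4L\le\Delta/2$.
\end{proof}

For the method without a margin we use two further facts. Part (i) below is Theorem 1 of \citet{cckk26} and Theorem 1.1 of \citet{hc}, after rescaling the coordinates. Part (ii) is Lemma 3.1 of \citet{hc}, applied to a vector and its negative. Neither is needed for Theorem \ref{thm:main}(a).

\begin{theorem}[Chernozhukov et al., 2026; He and Cheng, 2026]\label{thm:cited}
Let $\Xi$ be a sum of independent centred vectors in $\mathbb R^p$, each of maximum norm at most $\delta$. Suppose that every coordinate of $\Xi$ has variance at least $a>0$. Let $\Xi^G$ be centred Gaussian with the same covariance.
\begin{itemize}
\item[(i)] The probabilities of any product of intervals under $\Xi$ and $\Xi^G$ differ by at most $C\delta a^{-1/2}\log^{3/2}(ep)$, with $C$ absolute.
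\item[(ii)] Every bounded interval $I$ satisfies $\PP(\|\Xi\|_\infty\in I)\le4a^{-1}(|I|+4\delta)\E\|\Xi\|_\infty$. The same holds for $\Xi^G$ with $\delta=0$.
\end{itemize}
\end{theorem}

We can now state the main result. Recall that $R/w\le\alpha$.

\begin{theorem}\label{thm:main}
Suppose $k(k+L)\le c_*n$, and let $\Delta^*=(k+RBL\Lambda)/\sqrt n$. The following hold for the single-step and the sequential method, with effective or standardized scores.
\begin{itemize}
\item[(a)] If $\Delta\ge C\Delta^*$, then $\FWER\le R/w+C/n$.
\item[(b)] For every $\Delta\ge0$, including $\Delta=0$, $\FWER\le R/w+C\Delta^*\sqrt{\log(2m)}$.
\item[(c)] If all hypotheses are true, then $\FWER\ge R/w-C(\Delta+\Delta^*)\sqrt{\log(2m)}$.
\end{itemize}
\end{theorem}

\begin{proof}
Apply Lemma \ref{lem:lin} to every $l\in\N$. The resulting vectors $\xi_i$ satisfy the conditions of Lemma \ref{lem:sym} with $\delta=CB/\sqrt n$. Let $a$ be a sufficiently large multiple of $\Delta^*$. Then $a$ exceeds the threshold in Lemma \ref{lem:sym}, and $|\gap(M_\N)-\gap(M^0)|\le a$ with probability at least $1-C/n$.

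Given the $\xi_i$ and the $|\zeta_i|$, the signs $\mathrm{sign}(\zeta_i)g_{ji}$ are independent and uniform over all $i$ and $j$, including $j=1$. So the rows of $\tilde M$ are conditionally independent and identically distributed, and
\begin{equation}\label{eq:exch}
\PP\{\gap(\tilde M)>0\}\le R/w\le\PP\{\gap(\tilde M)\ge0\}.
\end{equation}
If $\Delta\ge2a$, then \eqref{eq:reduce} and Lemma \ref{lem:sym} give
\[
\FWER\le\PP\{\gap(M^0)>a\}+C/n\le\PP\{\gap(\tilde M)>0\}+C/n ,
\]
which proves (a).

In the same way, $\FWER\le\PP\{\gap(\tilde M)>-2a\}+C/n$ for every $\Delta\ge0$. If all hypotheses are true, then also $\FWER\ge\PP\{\gap(\tilde M)>2\Delta+2a\}-C/n$. By \eqref{eq:exch}, parts (b) and (c) follow once we show
\begin{equation}\label{eq:anti}
\PP\{|\gap(\tilde M)|\le x\}\le C(x+\delta)\sqrt{\log(2m)}+1/n,\qquad x\ge0 .
\end{equation}
We may assume that $\delta L$ is below a small constant, since otherwise (b) and (c) are trivial. The conditional variance $3\sum_i\zeta_i^2\xi_{il}^2$ of $\tilde M_{1l}$ has mean at least $1/C$ and summands in $[0,3\delta^2]$. By Chernoff's inequality it falls below half its mean with probability at most $\exp\{-1/(C\delta^2)\}\le e^{-L}$. On the event that this happens for no $l$, apply Theorem \ref{thm:cited}(ii) to the first row, conditionally on the $\xi_i$, the $|\zeta_i|$ and the other rows. Bernstein's inequality gives $\E\max_l|\tilde M_{1l}|\le C\sqrt{\log(2m)}$, and \eqref{eq:anti} follows on taking expectations.
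\end{proof}

For bounded responses and fixed $k$ and $w$, we have $\Delta^*=o(\sqrt{\log(2m)})$ whenever $\log m=o(n)$. Throughout that range the margin is thus negligible compared with the Bonferroni critical value.

The asymptotic version below involves no unknown constants and allows any number of flips. It applies to every sequence of models satisfying (A1)--(A4) with the same constants, and so holds uniformly over them.

\begin{theorem}\label{thm:asym}
Let $m,k,w$ and $\Delta$ depend on $n$, and put $L_0=\log(mn)$. Both max-$T$ methods satisfy $\limsup_{n\to\infty}\FWER\le\alpha$ in each of the following cases:
\begin{itemize}
\item[(a)] $\Delta=0$ and $\{k+B\log(2m)\}^2\log(2m)=o(n)$;
\item[(b)] $k(k+L_0)=o(n)$ and $\sqrt n\,\Delta/\{k+BL_0\log(e+n/L_0)\}\to\infty$.
\end{itemize}
In case (a), if $w$ is fixed and all hypotheses are true, then $\FWER\to R/w$.
\end{theorem}

\begin{proof}
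First let $w$ be fixed. In case (b), the proof of Theorem \ref{thm:main}(a) bounds the right side of \eqref{eq:reduce} by $R/w+o(1)$.

In case (a), Lemma \ref{lem:lin} applies with an error that is $o(1/\sqrt{\log(2m)})$. The rows of $M^0$ are uncorrelated and have the same covariance, so its Gaussian counterpart has independent, identically distributed rows. Let $F_n$ be the distribution function of the maximum norm of such a row. By Theorem \ref{thm:cited}(ii), $F_n$ is Lipschitz with constant $C\sqrt{\log(2m)}$. Theorem \ref{thm:cited}(i) then shows that the row maxima $T_j$ of $M_\N$ satisfy
\[
\sup_x\Big|\PP(T_1\le x_1,\dots,T_w\le x_w)-\prod_jF_n(x_j)\Big|\to0 .
\]
Hence the $F_n(T_j)$ converge jointly to independent uniform variables. When these values are distinct they are ordered like the $T_j$, so $\PP\{\gap(M_\N)>0\}\to R/w$.

Now let $w$ vary. Let $\pi$ be the conditional probability, given the data, that a random flip produces a maximum over $\N$ of at least $T_1-\Delta$. The right side of \eqref{eq:reduce} equals $\PP(\pi<U_{R,w})$. Here $U_{R,w}$ is the $R$-th smallest of $w-1$ independent uniform variables, independent of the data; it has mean $R/w$ and variance at most $1/(4w)$. Fix $\alpha'\in(\alpha,1)$ and a large $w_0$, and let $R_0=\lfloor\alpha'w_0\rfloor$. Then
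\[
\PP(\pi<U_{R,w})\le\PP(\pi<U_{R_0,w_0})+\PP(U_{R_0,w_0}<U_{R,w}).
\]
The first term has limit superior at most $\alpha'$ by the fixed case. By Chebyshev's inequality, the second tends to zero as $w_0\to\infty$, uniformly in $w\ge w_0$. The finitely many $w<w_0$ are covered by the fixed case. Let $w_0\to\infty$ and then $\alpha'\downarrow\alpha$.
\end{proof}

\section{Logistic examples}\label{sec:ex}

Two designs show that the conditions above cannot be relaxed. In both, the responses are independent, the logistic model and its variance are correctly specified, and all hypotheses $\beta^l=\log3$ are true. Assumptions (A1)--(A4) hold with $K=11$ and $\mathcal J=[-\log3,\log3]$.

We fix $w$ and write $\ell=\log m$ and $v_0=3/16$. We treat standardized scores. For effective scores, divide by a common deterministic constant and omit the analysis of the denominator.

\subsection{Many responses}

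In Design I, $X_i=1$ for all $i$ and there are no nuisance covariates. The standardized scores are
\[
M^0_{jl}=(nv_0)^{-1/2}\sum_ig_{ji}e_{il},
\]
where the $e_{il}$ are independent centred Bernoulli$(3/4)$ variables, with skewness $\kappa=-2/\sqrt3$.

Let $\bar\Phi$ be the standard normal tail and $\bar g_j$ the average of the entries of $g_j$. We use Cram\'er's expansion for bounded, non-identically distributed summands \citep[Theorem 1]{feller}. Here it says that, uniformly in $g_j$ and for $1\le x=o(\sqrt n)$,
\begin{equation}\label{eq:cramer}
\PP(\pm M^0_{jl}>x\mid g_j)=\bar\Phi(x)\exp\Big\{\pm\frac{\kappa\bar g_jx^3}{6\sqrt n}+O\Big(\frac{x^4}n+\frac x{\sqrt n}\Big)\Big\}.
\end{equation}
Note that $\bar g_1=1$, while $\bar g_j=o_p(1)$ for $j\ge2$. The next lemma also allows a shift $b=b_n\ge0$ in the first row, for later use. As before $J$ is the indicator of that row, and $\gap$ again uses absolute values.

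\begin{lemma}\label{lem:tails}
Let $m\to\infty$ with $\ell=o(n)$, and define $t$ by $2m\bar\Phi(t)=1$, so that $t^2\sim2\ell$.
\begin{itemize}
\item[(i)] Suppose $\ell^3=O(n)$ and $bt+\kappa t^3/(6\sqrt n)\to\theta\in\mathbb R$. Then $t\gap(M^0+bJ)$ has a continuous limit law, which gives the positive half-line probability
\[
1-\prod_{a=1}^R\frac{w-a}{w-a+\cosh\theta}.
\]
This exceeds $R/w$ if $\theta\ne0$.
\item[(ii)] If $\ell^3/n\to\infty$, then $\PP\{\gap(M^0)\ge\ell/(10\sqrt n)\}\to1$.
\item[(iii)] If $b\to0$, $bt\to\infty$ and $\ell/\sqrt n=o(b)$, then $\PP\{\gap(M^0+bJ)\ge b/3\}\to1$.
\end{itemize}
\end{lemma}

\begin{proof}
Condition on the flips, so that the columns are independent and identically distributed. For $z=o(t^2)$ we have $2m\bar\Phi(t+z/t)=\exp\{-z+o(1+|z|)\}$.

(i) Fix $z_1,\dots,z_w$. By \eqref{eq:cramer}, the expected number of entries in row $j$ of $M^0+bJ$ exceeding $t+z_j/t$ in absolute value converges in probability. The limit is $e^{-z_1}\cosh\theta$ for $j=1$ and $e^{-z_j}$ otherwise. Exceedances in two rows of one column force $|M^0_{jl}\pm M^0_{j'l}|>2t-o(1)$ for one of the signs. These sums have conditional variance $2+o_p(1)$, so by Bernstein's inequality this has probability at most $m^{-2+o_p(1)}$. Hence the variables $t(T_j-t)$ converge to independent Gumbel variables, the first shifted by $\log\cosh\theta$. The stated probability is that of an exponential time of rate $\cosh\theta$ being among the $R$ earliest, when the other $w-1$ have rate one.

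(ii) Let $\theta_n=|\kappa|t^3/(6\sqrt n)$, so that $\theta_n\to\infty$ and $\theta_n=o(t^2)$. For fixed $y>0$, the expected number of absolute values above $t+y\theta_n/t$ is $\exp\{(1-y+o(1))\theta_n\}$ in the first row and $\exp\{(-y+o_p(1))\theta_n\}$ in the others. Take $y=2/3$ for the first row and $y=1/3$ for the others. With probability tending to one the gap is at least $\theta_n/(3t)\sim|\kappa|\ell/(9\sqrt n)$.

(iii) Here $t^3/\sqrt n=o(bt)$. By \eqref{eq:cramer}, with probability tending to one, $\max_lM^0_{1l}>t-b/3$ and $\max_l|M^0_{jl}|\le t+b/3$ for all $j\ge2$.
\end{proof}

\subsection{Many nuisance covariates}

Design II is the common odds ratio model, a classical source of nuisance bias \citep{breslow}. There are $k$ strata, each with its own intercept, whose true value is zero. Each stratum has $N=\lfloor n/(2k)\rfloor$ units with $X_i=1$ and $N$ units with $X_i=-1$. The remaining units have all covariates equal to zero and play no role.

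For the $n'=2Nk$ units in the strata, the variables $e_{il}=X_i(Y_i^l-\mu_i)$ are again independent centred Bernoulli$(3/4)$ variables. Define $M^0$ from them as in Design I, with $n'$ in place of $n$.

\begin{lemma}\label{lem:bias}
Let $k\to\infty$, $k=O(\sqrt n)$ and $\ell=o(k)$, and put $b=k/\sqrt{3n'}$. Then $\max_{j,l}|M_{jl}-M^0_{jl}-bJ_{jl}|=o_p(b)$.
\end{lemma}

\begin{proof}
All estimates below are uniform in $l$, which we suppress. The two means in a stratum with intercept $\gamma$ are $\mu_\pm(\gamma)=h(\gamma\pm\log3)$, and
\[
\mu_++\mu_-=1+2v_0\gamma+O(|\gamma|^3),\qquad\mu_+-\mu_-=\tfrac12-\tfrac12v_0\gamma^2+O(\gamma^4).
\]
Let $D_a$ be the sum of $Y_i-\mu_i$ over stratum $a$. The score equation is $N\{\mu_+(\hat\gamma_a)+\mu_-(\hat\gamma_a)-1\}=D_a$. Since $\log(km)=o(N)$, Hoeffding's inequality gives $\max|D_a|/N=o_p(1)$, and hence $\hat\gamma_a=(1+o_p(1))D_a/(2Nv_0)$. The variables $D_a^2/(2Nv_0)$ are independent and uniformly sub-exponential, with mean one. As $\ell=o(k)$, Bernstein's inequality yields
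\begin{equation}\label{eq:sumsq}
2Nv_0\sum_a\hat\gamma_a^2=k(1+o_p(1)).
\end{equation}

By the score equation and \eqref{eq:sumsq}, the observed numerator is
\[
\sum_i\hat\nu_i=\sum_iX_i(Y_i-\hat\mu_i)=\sum_ie_i+\frac k4(1+o_p(1)).
\]
In stratum $a$ we have $\hat\nu_i-e_i=O(|\hat\gamma_a|)$, so $\sum_i(\hat\nu_i-e_i)^2=O_p(k)$. For a random flip, Hoeffding's inequality given the data shows that $\sum_ig_{ji}(\hat\nu_i-e_i)=O_p(\sqrt{k\log(2m)})=o_p(k)$.

For the denominator, $n\hat\tau_j^2=\|\hat W^{1/2}\hat r\|^2-\|\hat PG_j\hat W^{1/2}\hat r\|^2$. Stratum $a$ contributes $4Nv_+v_-/(v_++v_-)$ to the first term, where $v_\pm=h'(\hat\gamma_a\pm\log3)$. This is an even function of $\hat\gamma_a$, so the first term is $n'v_0+O_p(k)$ by \eqref{eq:sumsq}. The second term vanishes for $j=1$. For $j\ge2$ it is, given the data, a sum of $k$ independent and uniformly sub-exponential variables, and so is $O_p(k)$.

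Replacing $n\hat\tau_j^2$ by $n'v_0$ therefore changes each statistic by $O_p\{k\sqrt{\log(2m)}/n\}=o_p(b)$. Finally, $k/(4\sqrt{n'v_0})=b$.
\end{proof}

\subsection{Sharpness}

Let $\FWER^*_n$ be the largest FWER over Designs I and II with $n$ units, at most $m$ responses and at most $k$ strata. Put $\lambda_n=(k+\ell)^2\log(2m)/n$.

\begin{theorem}\label{thm:lower}
Fix $w$ and $\alpha$ with $R\ge1$. The following hold for both max-$T$ methods, also along subsequences.
\begin{itemize}
\item[(a)] If $\lambda_n\to\infty$, $k(k+\ell)=o(n)$ and $\Delta=o\{(k+\ell)/\sqrt n\}$, then $\FWER_n^*\to1$.
\item[(b)] If $\Delta=0$ and $\lambda_n\to\infty$, then $\FWER^*_n\to1$.
\item[(c)] If $\Delta=0$ and $\liminf\lambda_n>0$, then $\liminf\FWER^*_n>R/w$.
\end{itemize}
\end{theorem}

\begin{proof}
Equality holds in \eqref{eq:reduce}. It suffices to prove each claim along a further subsequence of an arbitrary subsequence, which justifies the case distinctions below.

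(a) The conditions force $m\to\infty$, $\ell=o(n)$ and $k=o(\sqrt n)$. If $k=O(\ell)$, then $\ell^3/n\to\infty$ and $\Delta=o(\ell/\sqrt n)$; use Design I and Lemma \ref{lem:tails}(ii). If $\ell=o(k)$, then $k^2\ell/n\to\infty$ and $\Delta=o(k/\sqrt n)$; use Design II, Lemma \ref{lem:bias} and Lemma \ref{lem:tails}(iii).

For (b) and (c), suppose first that $m$ is bounded. Then $k/\sqrt n$ tends to infinity in (b) and is bounded away from zero in (c). Use Design II with one response, reducing the number of strata so that $b\to b_\infty\in(0,\infty)$. By Lemma \ref{lem:bias} and the central limit theorem, the scores converge to independent normal variables of unit variance, the first with mean $b_\infty$ and the others with mean zero. The limiting rejection probability exceeds $R/w$. It tends to one as $b_\infty\to\infty$, and in (b) any $b_\infty$ is available.

Now suppose $m\to\infty$. For (b), replace $m$ and $k$ by
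\[
m'=\min\{m,\lceil\exp(n^{2/5})\rceil\},\qquad k'=\min\{k,\lceil\sqrt n\,(\log m')^{-1/4}\rceil\}.
\]
This pair satisfies the conditions of (a).

For (c), if $\ell^3/n$ is bounded away from zero, reduce $m$ so that this ratio has a finite positive limit. Then Lemma \ref{lem:tails}(i) applies to Design I with $b=0$ and $\theta\ne0$. If instead $\ell^3/n\to0$, then $k^2\ell/n$ is bounded away from zero. Reduce $k$ so that it has a finite positive limit. Then $\ell=o(k)$, and Lemmas \ref{lem:bias} and \ref{lem:tails}(i) apply to Design II with $\theta=\lim bt>0$. The remainder $o_p(b)=o_p(1/t)$ does not affect the limit.
\end{proof}

Theorems \ref{thm:asym}(a) and \ref{thm:lower}(c) together give the exact boundary. For bounded responses and fixed $w$, the method without a margin has asymptotic FWER at most $\lfloor\alpha w\rfloor/w$, uniformly over every class defined by (A1)--(A4), if and only if \eqref{eq:boundary} holds. When $\alpha w$ is an integer, this level is $\alpha$ itself.

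\section{Conclusion}\label{sec:concl}

The sign-flip max-$T$ method can handle exponentially many GLMs under arbitrary dependence. With bounded responses and few nuisance covariates, it is uniformly valid exactly up to $\log m=o(n^{1/3})$, and in general up to the boundary \eqref{eq:boundary}. Beyond that boundary skewness or nuisance bias can make a false rejection almost certain. A margin of nearly minimal order removes the problem, up to $\log m=o(n)$ for fixed $k$.

The results have limits. Our tail and design assumptions are stronger than those needed for fixed $m$. For unbounded responses, the sufficient condition carries a factor $\log n$ that the lower bounds do not match. For bounded responses, fixed $w$ and $m\ge n$, the upper and lower orders of the margin differ by at most the factor $\Lambda$.

Two questions matter for applications. The finite-sample margin grows with $R$, although Theorem \ref{thm:asym} shows that the number of flips is asymptotically irrelevant, and it would be useful to remove this dependence. We have also not computed the constants or run simulations, so the choice of margin at moderate sample sizes remains open.

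\end{document}
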